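\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\DeclareMathOperator{\maxdet}{MAXDET}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\LS}{LS}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Determinant Maximization on Shuffled Data:\\ One Pass, $O(k)$ Points, and the Optimal Factor $e^k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Determinant maximization asks for $k$ vectors of a data set with the largest Gram determinant. Offline it can be approximated within about $e^k$. The known one-pass algorithms lose a factor $k^{\Omega(k)}$, and small composable core-sets provably must. We show that this gap disappears when the data arrive in random order. A one-pass version of \emph{Local Search} stores $O(k)$ points and loses only $2^{O(k)}$, whatever the length, dimension and conditioning of the input. We also determine the exact threshold: $O_\eps(k)$ stored points suffice for the factor $e^{(1+\eps)k}$, while the factor $e^{(1-\eps)k}$ requires $2^{\Omega_\eps(k)}$ bits. Finally, we show that on a random partition into any number of parts, the unmodified \emph{Greedy} algorithm gives core-sets with factor $O(k)^k$. This is tight, and within $2^{O(k)}$ of what Greedy guarantees on a single machine.
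\end{abstract}

\section{Introduction}
The input of the determinant maximization problem is a set $P$ of $n$ vectors in $\R^d$ and an integer $k\le d$. One has to choose $k$ of the vectors so that their Gram determinant, the squared volume of the parallelepiped they span, is as large as possible. We write $\maxdet_k(P)$ for the optimum. Nikolov \cite{Nik15} approximates it within $e^{k+o(k)}$ in polynomial time, and achieving $2^{ck}$ is NP-hard for some $c>0$ \cite{CM13}.

The problem is MAP inference for fixed-size determinantal point processes, a standard model of diversity \cite{KT12}. When the data are streamed or spread over machines, one first extracts a small subset $U\subseteq P$ and then optimizes over $U$. The price of the first step is
\[
\loss(U)=\maxdet_k(P)\,/\,\maxdet_k(U).
\]
A \emph{composable core-set} \cite{IMMM14} builds $U$ by summarizing each part of an arbitrary partition of $P$ separately.

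\paragraph{The $k^k$ barrier.}
Indyk, Mahabadi, Oveis Gharan and Rezaei \cite{IMOR20} constructed composable core-sets with loss $\tilde O(k)^k$, and proved that core-sets of polynomial size lose $k^{k-o(k)}$. In \cite{IMOR19} they turned to two practical algorithms, proving the bounds $O(k)^{2k}$ for Local Search and $2^{O(k^2)}$ for Greedy. Both algorithms did well in their experiments, and they suggested that the bound for Greedy might be improvable. Those experiments partition the data at random, which the theorems do not exploit. As far as we know, all earlier one-pass algorithms with small memory also have factor $k^{\Omega(k)}$, and no better guarantee was known for random order.

We ask what these simple algorithms can achieve on shuffled data. The point set remains worst-case throughout. Only its order, or its partition, is random.

\subsection{Our Contributions}
\paragraph{The Local Search algorithm.}
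Our basic algorithm keeps an arriving point if it adds enough to the stored ones, and runs Local Search whenever its memory is full.

\begin{theorem}\label{thm:basic}
There is a deterministic one-pass algorithm that stores at most $128k$ points, does not need to know $n$, and uses $O(k)$ inner products and $\mathrm{poly}(k)$ arithmetic operations per point. For every $P$ arriving in uniformly random order, the set $U$ stored at the end satisfies $\E\ln\loss(U)\le 42k$.
\end{theorem}

Running Nikolov's algorithm on $U$ gives a polynomial-time $2^{O(k)}$-approximation with probability $0.99$. The memory is optimal up to a constant, since the answer has $k$ points.

\paragraph{The exact threshold.}
Our main result identifies the best base of the exponent as $e$. At this value the required memory jumps from $O(k)$ points to exponentially many bits.

\begin{theorem}\label{thm:sharp}
For every $\eps\in(0,1)$ there is a randomized one-pass algorithm that, given $n$, stores at most $2^{\mathrm{poly}(1/\eps)}k$ points. For every $P$ arriving in uniformly random order, its final set $U$ satisfies $\loss(U)\le e^{(1+\eps)k}$ with probability at least $1-\eps$.
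\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large powers of two $k$. Suppose that a one-pass algorithm, on every point set $P$ in $\{\pm1\}^k$ arriving in uniformly random order, outputs a number between $e^{-(1-\eps)k}\maxdet_k(P)$ and $\maxdet_k(P)$ with probability at least $2/3$. Then it uses at least $2^{ck}$ bits of memory.
\end{theorem}

For fixed $\eps$, the pass in Theorem~\ref{thm:sharp} takes polynomial time. Extracting the best $k$ points of $U$ takes time $2^{O_\eps(k)}$, once, at the end. Using Nikolov's algorithm instead gives the factor $e^{(2+\eps)k+o(k)}$ in polynomial time.

\paragraph{The Greedy algorithm.}
The same tools settle the behavior of Greedy core-sets on random partitions.

\begin{theorem}\label{thm:greedy}
Send each point of $P$ independently to a uniformly random one of $m$ machines, run Greedy on each machine, and let $U$ be the union of the outputs. For every $P$ and $m$,
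\[
\E\ln\loss(U)\le k\ln k+5k .
\]
\end{theorem}

By Jensen's inequality, $\E\maxdet_k(U)\ge \maxdet_k(P)/(e^5k)^k$. The term $k\ln k$ is necessary for every $m$, and so is the randomness of the partition (Section~\ref{sec:lbgreedy}).

\paragraph{Determinantal gain.}
The analysis in \cite{IMOR19} uses \emph{directional height} to replace the points of an optimal solution one at a time, paying the worst case for each. In Section~\ref{sec:gain} we use a quantity that prices the replacement of many points together. Moving $r$ points through one run of Local Search then costs a factor $O(k/r)^r$. We show that in random order Local Search runs $O(1)$ times in expectation while the length of the stream doubles. The first $2^{-j}$ fraction of the stream contains about $2^{-j}k$ optimal points, so the logarithms of all the costs sum to $O(k)$.

\subsection{Related Work}
Mahabadi, Razenshteyn, Woodruff and Zhou \cite{MRWZ20} gave a one-pass algorithm with determinant factor $O(Ck)^k$ in space $n^{O(1/C)}d$. They also proved that for some constant $C_0>1$, the factor $C_0^k$ needs $\Omega(n)$ bits even in random order. Theorems~\ref{thm:sharp} and~\ref{thm:lower} close this gap between $k^k$ and $C_0^k$ for random order. Woodruff and Yasuda \cite{WY22} obtain factors of the form $(k\log n)^{O(k)}$ in space polynomial in $d$ and $\log n$. Bhaskara et al.\ \cite{BKLZ20} obtain $k^{O(k)}$ with an additive error. These algorithms, unlike ours, have guarantees for every order.

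For monotone submodular maximization, random partitions \cite{MZ15,BENW15} and random orders \cite{LRVZ21} are known to help. Those results approximate the objective multiplicatively, while we need an additive bound on a log-determinant of unbounded range. From \cite{MZ15,BENW15} we borrow the argument that a rejected point can be moved without affecting Greedy, and the charging of marginal values along a fixed order of the optimum.

Gollapudi, Mahabadi and Sivashankar \cite{GMS23} state the bound $O(k)^{3k}$ for Greedy on arbitrary partitions. It rests on the claim that one swap raises the volume of the Greedy solution by at most a factor $1+\sqrt k$. The proof in the arXiv version bounds the norm of the inverse of a triangular matrix by its eigenvalues, and Kahan's matrix \cite{Kah66} is a counterexample (Section~\ref{sec:lbgreedy}). We do not use that result.

Several other ingredients are classical. Local search with more points than dimensions is analyzed in \cite{MSTX19,BMV23}. Filtering by leverage, with a determinant as potential, appears in online row sampling \cite{CMP16}. Lemma~\ref{lem:anchor} is an instance of the sampling lemma \cite{GW01}. Algorithm~\ref{alg:sharp} combines an online form of Wynn's design method \cite{Wyn70} with the usual online-to-batch device of stopping at a random time.

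\section{Preliminaries}
A point set is a finite family of labelled vectors, so one vector may occur several times. We write $\langle X\rangle$ for the span of $X$ and $\rk X=\min\{k,\dim\langle X\rangle\}$. In the upper bounds we assume $\rk P=k$, but subsets of $P$ may have smaller rank. The Gram determinant of $S$ is $\det(S)$, with $\det(\emptyset)=1$.

A \emph{weighted set} is a function $X\colon P\to\R_{\ge0}$, and $|X|$ is its total weight. Points, sets and multisets are special cases. Sums, multiples and inequalities are pointwise. Let $M_X=\sum_pX(p)pp^\top$, and let $e_j(M)$ be the $j$th elementary symmetric function of the eigenvalues of $M$. By the Cauchy--Binet formula,
\[
Z_j(X):=\sum_{|S|=j}\det(S)\prod_{p\in S}X(p)=e_j(M_X).
\]
We use the pairwise negative correlation of fixed-size determinantal processes in the following form.

\begin{fact}[\cite{BBL09,AOR16}]\label{fact}
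For every positive definite $d\times d$ matrix $M$ and all $u,v\in\R^d$,
\[
e_k(M)\,e_k(M+uu^\top+vv^\top)\le e_k(M+uu^\top)\,e_k(M+vv^\top).
\]
\end{fact}

\paragraph{Greedy algorithm.}
Greedy repeatedly picks the point farthest from the span of its earlier picks, breaking ties by a fixed order of the labels. It stops after $k$ picks, or when all distances are zero. The following bound is the usual Hadamard argument, which for $k=d$ goes back to \cite{Kha95}.

\begin{lemma}\label{lem:offline}
If Greedy returns $Q$ on $X$, then $|Q|=j:=\rk X$ and $\maxdet_j(X)\le k^k\det(Q)$.
\end{lemma}
\begin{proof}
Assume $j\ge1$. Let $u_1,\dots,u_j$ be the Gram--Schmidt directions of the picks and $\gamma_1\ge\dots\ge\gamma_j>0$ their distances, so $\det(Q)=\prod_i\gamma_i^2$. Let the linear map $D$ multiply $u_i$ by $\gamma_j/\gamma_i$ and fix $\langle Q\rangle^\perp$. Every $p\in X$ has $|\langle p,u_i\rangle|\le\gamma_i$ and $\dist(p,\langle u_1,\dots,u_{j-1}\rangle)\le\gamma_j$. Hence $\|Dp\|^2\le j\gamma_j^2$, and every $j$-subset $S$ has $\det(DS)\le (j\gamma_j^2)^j$. The map $D^{-1}$ expands $j$-dimensional volumes by at most $\prod_i(\gamma_i/\gamma_j)$, so $\det(S)\le j^j\det(Q)$.
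\end{proof}

\subsection{The Streaming Model}
Our algorithms access the points only through inner products and use exact arithmetic. Besides the stored points they keep their Gram matrix, their multiplicities and a few counters. In the lower bound, the algorithm keeps an arbitrary string of bits between arrivals. It knows $n$ and the current time, and has free randomness and unlimited computation.

\section{Determinantal Gain}\label{sec:gain}
\begin{definition}[Gain and leverage]
The gain of a weighted set $Y$ over a weighted set $X$ is
\[
\Delta(Y\mid X)=\ln\frac{Z_j(X+Y)}{Z_j(X)}\qquad\text{if }\rk(X+Y)=\rk X=j,
\]
and is $\infty$ otherwise. The leverage of a point $p$ is $\ell(p\mid X)=e^{\Delta(p\mid X)}-1$.
\end{definition}

When $k=d=\rk X$, the leverage is $p^\top M_X^{-1}p$. Gains are nonnegative and obey the following rules.

\begin{lemma}\label{lem:rules}
Let $t>0$ and $0<\lambda\le1$.
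\begin{enumerate}
\item[(a)] $\Delta(Y+Y'\mid X)=\Delta(Y\mid X)+\Delta(Y'\mid X+Y)$.
\item[(b)] If $X'\ge X$, then $\Delta(Y\mid X')\le\Delta(Y\mid X)$.
\item[(c)] $\Delta(tp\mid X)=\ln(1+t\,\ell(p\mid X))$ and $\ell(p\mid tX)=\ell(p\mid X)/t$. If $X(p)\ge1$, then $\ell(p\mid X)\le1$.
\item[(d)] For a multiset $A$, $\Delta(A\mid\lambda X)\le\Delta(A\mid X)+|A|\ln(1/\lambda)$.
\item[(e)] If $\ell(p\mid X)\le\theta$ on the support of $Y$, then $\Delta(Y\mid X)\le\theta\lambda|Y|+k\ln(1/\lambda)$. In particular, $\Delta(Y\mid X)\le\theta|Y|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $e_k(\eta I+M)=\sum_{j\le k}\binom{d-j}{k-j}\eta^{k-j}e_j(M)$, we have
\[
\Delta(Y\mid X)=\lim_{\eta\downarrow0}\ \ln\frac{e_k(\eta I+M_X+M_Y)}{e_k(\eta I+M_X)} .
\]
This gives (a). When $Y$ is supported on one point, (b) follows by applying Fact~\ref{fact} once for each point of $X'-X$. The general case then follows from (a). Part (c) holds because $Z_j$ is homogeneous, is affine in each weight, and has nonnegative coefficients.

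For (d), list $A$ as $a_1,a_2,\dots$ and let $A_i=a_1+\dots+a_{i-1}$. By (b) and (c),
\[
\Delta(a_i\mid\lambda X+A_i)\le\Delta(a_i\mid\lambda(X+A_i))\le\Delta(a_i\mid X+A_i)+\ln(1/\lambda).
\]
Now sum over $i$. For (e), parts (a)--(c) give $\Delta(\lambda Y\mid X)\le\sum_p\ln(1+\lambda Y(p)\theta)\le\theta\lambda|Y|$. Also $X+Y\le(X+\lambda Y)/\lambda$, so $Z_j(X+Y)\le\lambda^{-k}Z_j(X+\lambda Y)$ for $j\le k$.
\end{proof}

Points of small gain can be replaced in any solution that contains them.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $T,A$ be multisets with $|A|=r$, $|T|=k-r$ and $\det(T+A)>0$. If $\Delta(A\mid X)<\infty$, then the support of $X$ contains a set $A'$ of $r$ points with
\[
\det(T+A)\le\frac{|X|^r}{r!}\cdot\min\Big\{e^{\Delta(A\mid X)},\ \prod_{a\in A}\ell(a\mid X)\Big\}\cdot\det(T+A').
\]
\end{lemma}
\begin{proof}
For $t>0$, Lemma~\ref{lem:rules}(b) gives $Z_k(tT+X+A)\le e^{\Delta(A\mid X)}Z_k(tT+X)$. Expand both sides, treating the points of $T$, $X$ and $A$ as distinct copies. Dividing by $t^{k-r}$ and letting $t\to\infty$ yields
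\[
\det(T+A)\le e^{\Delta(A\mid X)}\sum_{|S|=r}\det(T+S)\prod_{p\in S}X(p)\le e^{\Delta(A\mid X)}\frac{|X|^r}{r!}\det(T+A'),
\]
where $A'$ maximizes $\det(T+S)$ over $r$-subsets $S$ of the support of $X$. Now apply this inequality to $\lambda X$, which has the same support. We have $\lambda^re^{\Delta(A\mid\lambda X)}\le\prod_{a\in A}(\lambda+\ell(a\mid X))$, and $\lambda\to0$ gives the second bound.
\end{proof}

For $r=1$ the lemma says that $X$ approximately preserves the distance of $a$ from $\langle T\rangle$. This is the directional height property of \cite{IMOR19}.

\section{The Local Search Algorithm}
In this section we prove Theorems~\ref{thm:basic} and~\ref{thm:sharp}. We run Local Search on multisets of $2k$ points, where a point of large leverage always provides a good swap.

\begin{lemma}\label{lem:swap}
Let $C$ be a multiset of size $2k$ with $\rk(C+p)=\rk C=j$. Then some $q\in C+p$ satisfies $Z_j(C+p-q)\ge\frac12(1+\ell(p\mid C))\,Z_j(C)$.
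\end{lemma}
\begin{proof}
Each $j$-subset of the $2k+1$ elements of $C+p$ avoids at least $k+1$ of them. So the average of $Z_j(C+p-q)$ over $q$ is at least $\frac12Z_j(C+p)$.
\end{proof}

For a multiset $K$ with $\rk K=j\ge1$, define $\LS(K)$ as follows. Let $C$ be the output of Greedy on $K$, padded with repeats to size $2k$. While some $p\in K$ has $\ell(p\mid C)>3$, make the swap of Lemma~\ref{lem:swap}. The result satisfies $\ell(p\mid C)\le3$ for all $p\in K$.

Fix $s=128k$. The streaming algorithm is Algorithm~\ref{alg:basic}, and $K_t$ denotes its state after $t$ points.

\begin{algorithm}[ht]
\caption{One-pass Local Search}\label{alg:basic}
\begin{algorithmic}
\STATE $K\gets\emptyset$.
\FOR{each arriving point $p$}
\STATE If $\ell(p\mid K)>3$, set $K\gets K+p$ (an \emph{insertion}).
\STATE If $|K|=s$, set $K\gets\LS(K)$ (a \emph{compression}).
\ENDFOR
\STATE {\bfseries Return} $K$.
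\end{algorithmic}
\end{algorithm}

Let $\phi(r)=r\ln(3es/r)$, with $\phi(0)=0$. This function is concave and increasing on $[0,2k]$. On that range,
\begin{equation}\label{eq:phi}
\phi(r)\ge6r,\qquad \phi(k)<7k,\qquad\phi(2k)<13k,\qquad s^r/r!\le e^{\phi(r)}\ \text{ for integers } r.
\end{equation}

\begin{lemma}\label{lem:main}
Run Algorithm~\ref{alg:basic} on any $n$ points, of any rank, in uniformly random order.
\begin{enumerate}
\item[(i)] The expected number of compressions at times in $(\lfloor n/2\rfloor,n]$ is at most $2$.
\item[(ii)] Every fixed multiset $A$ of $r\le2k$ of these points satisfies $\E\,\Delta(A\mid K_n)\le5\phi(r)$.
\end{enumerate}
\end{lemma}

To obtain Theorem~\ref{thm:basic}, let $W$ be an optimal solution. Lemma~\ref{lem:exchange} with $T=\emptyset$ gives $\ln\loss(K_n)\le\Delta(W\mid K_n)+\phi(k)$. The expectation is at most $6\phi(k)<42k$.

\paragraph{Running time.}
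Each $Z_j$ is, up to sign, a coefficient of the characteristic polynomial of a Gram matrix of order $O(k)$. During a compression, $Z_j(C)$ starts at no less than $k^{-k}\maxdet_j(K)$ by Lemma~\ref{lem:offline}. It at least doubles with every swap and never exceeds $4^k\maxdet_j(K)$. So there are at most $k\log_2(4k)$ swaps.

\subsection{Proof of Lemma~\ref{lem:main}}
We need two lemmas. The first bounds the damage done by one compression.

\begin{lemma}\label{lem:compress}
If $|K|=s$ and $C=\LS(K)$, then every multiset $A$ of size $r\le2k$ satisfies $\Delta(A\mid C)\le\Delta(A\mid K)+\phi(r)$.
\end{lemma}
\begin{proof}
Assume $r\ge1$ and let $\lambda=r/(3s)$. By Lemma~\ref{lem:rules},
\[
\Delta(A\mid C)\le\Delta(\lambda K+A\mid C)\le\Delta(\lambda K\mid C)+\Delta(A\mid\lambda K)\le3\lambda s+\Delta(A\mid K)+r\ln(1/\lambda).
\]
The first and last terms on the right sum to $\phi(r)$.
\end{proof}

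The second shows that a prefix of the stream contains a small multiset that dominates most later points. This multiset appears only in the analysis.

\begin{lemma}\label{lem:anchor}
Let $1\le h<n$. There is a multiset $F$ of $2k$ of the first $h$ points, depending only on the set of these points, such that for each $t>h$ the $t$-th point $p$ satisfies $\Pr[\ell(p\mid F)>1]\le 2k/(h+1)$.
\end{lemma}
\begin{proof}
Order all multisets $C$ of $2k$ input points first by $\rk C$, then by $Z_{\rk C}(C)$, and then in a fixed arbitrary way. Let $F(Y)$ be the largest one supported in $Y$. Then $\rk F(Y)=\rk Y$, and Lemma~\ref{lem:swap} gives $\ell(p\mid F(Y))\le1$ for all $p\in Y$.

Let $Y$ be the set of the first $h$ points and $F=F(Y)$. If $p\notin F(Y+p)$, then $F(Y+p)=F$, and so $\ell(p\mid F)\le1$. Given the set $Y+p$, the point $p$ is uniform in it. Hence $\Pr[p\in F(Y+p)]\le2k/(h+1)$.
\end{proof}

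Call a point with $\ell(p\mid F)>1$ an \emph{outlier}. We will use $\Delta(F\mid K)$ as a potential. Adding a point to $K$ never increases it, and by Lemma~\ref{lem:rules}(a),
\begin{equation}\label{eq:pot}
\Delta(F\mid K+p)+\Delta(p\mid K)=\Delta(F\mid K)+\Delta(p\mid K+F).
\end{equation}
We now prove (i) and (ii) together by induction on $n$, for all point sets at once.

\paragraph{Part (i), from (ii) for shorter streams.}
For $n<s$ there is no compression. Otherwise let $h=\lfloor n/2\rfloor$, take $F$ from Lemma~\ref{lem:anchor}, and let $b$ be the number of outliers after time $h$. Since $n-h\le h+1$, we have $\E b\le2k$. Given the set of the first $h$ points, $F$ is fixed and their order is uniform. So (ii) shows that $\Psi=\Delta(F\mid K_h)$ satisfies
\begin{equation}\label{eq:psi}
\E\Psi\le5\phi(2k)<65k .
\end{equation}
In particular $\Psi$ is always finite.

An inserted point has $\Delta(p\mid K)>\ln4$. If it is not an outlier, it also has $\Delta(p\mid K+F)\le\ln2$, so by \eqref{eq:pot} it lowers the potential by at least $\ln2$. A compression raises the potential by at most $13k$, by Lemma~\ref{lem:compress}.

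Suppose that $N\ge1$ compressions occur after time $h$. Up to the moment just before the last one, there have been $N-1$ compressions and at least $126k(N-1)$ insertions since time $h$. The potential is nonnegative, so
\[
0\le\Psi+13k(N-1)-\big(126k(N-1)-b\big)\ln2 .
\]
As $126\ln2>87$, this gives $74k(N-1)\le\Psi+b$, which also holds for $N=0$. Therefore $\E N\le1+67/74<2$.

\paragraph{Part (ii), from (i) for lengths up to $n$.}
Let $A_t$ be the part of $A$ that has arrived by time $t$, and follow the quantity $\Delta(A_t\mid K_t)$. After a point $p$ has been inserted or discarded, $\ell(p\mid K)\le3$. So each copy of $p$ in $A$ raises the quantity by at most $\ln4$. A compression at time $t$ raises it by at most $\phi(|A_t|)$, and nothing else raises it.

Let $n_j=\lfloor n/2^j\rfloor$, and let $N_j$ count the compressions in $(n_{j+1},n_j]$. Then
\[
\Delta(A\mid K_n)\le r\ln4+\sum_{j\ge0}N_j\,\phi(|A_{n_j}|).
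\]
For the $j$th term, condition on the set of the first $n_j$ points. This fixes $|A_{n_j}|$ and leaves their order uniform, so by (i) the conditional expectation of $N_j$ is at most $2$. Moreover $\E|A_{n_j}|\le2^{-j}r$. By concavity and \eqref{eq:phi},
\[
\E\,\Delta(A\mid K_n)\le r\ln4+2\sum_{j\ge0}\phi(2^{-j}r)=4\phi(r)+6r\ln2\le5\phi(r).
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
To reach the base $e$, we test almost all points against a single multiset $X$, with leverage threshold about $k/|X|$. Algorithm~\ref{alg:sharp} learns $X$ from a short prefix, using Algorithm~\ref{alg:basic} as a warm start. Let $0<\delta\le1/4$ and $h=\lfloor\delta n\rfloor$. If $h=0$ we store the whole input, so assume $h\ge1$. Then $h\ge\delta n/2$. Put
\[
\theta_a=\frac{(1+\delta)k}{s+a},\qquad a=0,1,2,\dots
\]

\begin{algorithm}[ht]
\caption{Learn a filter, then freeze it}\label{alg:sharp}
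\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:basic} on the first $2h$ points, in parallel with the steps below.
\STATE At time $h$, set $X\gets K_h$ and $a\gets0$. Draw $\tau$ uniformly from $\{0,\dots,h-1\}$.
\STATE For each of the next $\tau$ points $p$: if $\ell(p\mid X)>\theta_a$, set $X\gets X+p$ and $a\gets a+1$.
\STATE Freeze $X$ and $a$. Collect in $V$ every later point $p$ with $\ell(p\mid X)>\theta_a$.
\STATE {\bfseries Return} the set $U$ of all points in $K_{2h}$, $X$ and $V$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:quality}
With probability $1-O(\sqrt\delta\ln(1/\delta))$, we have $\ln\loss(U)\le(1+\delta+\sqrt\delta)k$.
\end{lemma}

\begin{lemma}\label{lem:memory}
With probability at least $1-2\delta$, we have $|X|+|V|\le2^{O(1/\delta^2)}k$.
\end{lemma}

Theorem~\ref{thm:sharp} follows by taking $\delta$ to be a small constant times $\eps^3$ and aborting if the bound of Lemma~\ref{lem:memory} is exceeded.

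\begin{proof}[Proof of Lemma~\ref{lem:quality}]
Fix an optimal solution $W$. Let $A$ be its part among the first $2h$ points, and let $R=W\setminus(A\cup V)$. Every $w\in R$ has $\ell(w\mid X)\le\theta_a$, and $|X|\le s+a$. By the second bound of Lemma~\ref{lem:exchange}, we can replace $R$ by points of $X$ and lose a factor of at most
\[
\frac{((s+a)\theta_a)^{|R|}}{|R|!}=\frac{((1+\delta)k)^{|R|}}{|R|!}\le e^{(1+\delta)k}.
\]
By the first bound, we can then replace $A$ by points of $K_{2h}$ and lose at most $e^\Gamma$, where $\Gamma=\Delta(A\mid K_{2h})+\phi(|A|)$. The resulting solution lies in $U$.

The set of the first $2h$ points determines $A$, and $\E|A|\le2\delta k$. Lemma~\ref{lem:main}(ii) and concavity give $\E\Gamma\le6\phi(2\delta k)=O(\delta\ln(1/\delta))k$. Markov's inequality bounds the probability that $\Gamma>\sqrt\delta k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
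Imagine that Step 3 continues until time $2h$, and let $\bar a$ be its total number of additions. The real run agrees with this process up to time $h+\tau$. Take $F$ from Lemma~\ref{lem:anchor}, let $\Psi=\Delta(F\mid K_h)$, and let $b$ count the outliers in $(h,2h]$. Then $\E b\le2k$, and $\E\Psi<65k$ as in \eqref{eq:psi}.

Let $B$ be the set of added points that are not outliers, and let $X_p$ be the value of $X$ when $p$ arrives. The potential $\Delta(F\mid X)$ starts at $\Psi$, never increases, and stays nonnegative. So \eqref{eq:pot} gives
\begin{equation}\label{eq:wynn}
\sum_{p\in B}\Delta(p\mid X_p)\le\Psi+\sum_{p\in B}\Delta(p\mid X_p+F)\le\Psi+\Delta(B\mid F).
\end{equation}
The last step holds because $X_p$ contains the earlier points of $B$.

Write $z=\ln((s+\bar a)/s)$. Lemma~\ref{lem:rules}(e) with $\theta=1$ and $\lambda=k/(s+\bar a)$ gives $\Delta(B\mid F)\le kz+6k$. Since each $\ln(1+\theta_i)$ is at most $1$, the left side of \eqref{eq:wynn} is at least
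\[
\sum_{i<\bar a}\ln(1+\theta_i)-b\ \ge\ \sum_{i<\bar a}\theta_i-\sum_{i\ge0}\frac{\theta_i^2}{2}-b\ \ge\ (1+\delta)kz-k-b .
\]
Hence $\delta kz\le\Psi+b+7k$, and $\E z\le74/\delta$. By Markov's inequality, with probability at least $1-\delta$ we have $\bar a<a^*:=\lceil se^{74/\delta^2}\rceil$.

It remains to bound $V$. For $0\le t<h$, let $v_t$ be the fraction of the points still to come at time $h+t$ whose leverage exceeds the current threshold. Set $v_t=0$ instead if $a^*$ additions have already been made. The next point is uniform among those still to come. So $\E v_t$ is the probability that it is one of the first $a^*$ additions, and $\sum_t\E v_t\le a^*$. Since $\tau$ is uniform and independent of the order,
\[
\E[nv_\tau]\le na^*/h\le2a^*/\delta .
\]
Thus $nv_\tau\le2a^*/\delta^2$ with probability at least $1-\delta$. If also $\bar a<a^*$, then $|X|\le s+a^*$ and $|V|\le nv_\tau$.
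\end{proof}

\section{The Greedy Algorithm}
We prove Theorem~\ref{thm:greedy} for a class of rules that includes Greedy. Let $c$ map each $Y\subseteq P$ to a subset of $Y$. For an output $Q$ of $c$, let $R(Q)=\{p\notin Q:c(Q+p)=Q\}$ be the set of points that $Q$ \emph{rejects}. Call $c$ \emph{consistent} if, for every output $Q$,
\[
c(Y)=Q\quad\Longleftrightarrow\quad Q\subseteq Y\subseteq Q\cup R(Q).
\]
Greedy is consistent. Indeed, it returns $Q$ on $Y\supseteq Q$ exactly when no other point of $Y$ beats a pick made on $Q$ and, if $|Q|<k$, all of $Y$ lies in $\langle Q\rangle$. These conditions concern one point at a time. By Lemma~\ref{lem:offline}, Theorem~\ref{thm:greedy} is therefore the case $\alpha=k^k$ of the following statement.

\begin{lemma}\label{lem:transfer}
Let $c$ be consistent. Suppose that for all $Y$, with $j=\rk Y$, we have $|c(Y)|=j$ and $\maxdet_j(Y)\le\alpha\det(c(Y))$. Let $P_1,\dots,P_m$ be a random partition as in Theorem~\ref{thm:greedy}, and let $Q_i=c(P_i)$ and $U=\bigcup_iQ_i$. Then $\E\ln\loss(U)\le\ln\alpha+5k$.
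\end{lemma}

\subsection{Proof of Lemma~\ref{lem:transfer}}
Fix an optimal solution $W$ and an order on it, and let $W_{<w}$ be the set of points before $w$. For an output $Q$, define the charge
\[
y_w(Q)=\begin{cases}\Delta(w\mid Q+W_{<w})&\text{if }w\in R(Q),\\0&\text{otherwise.}\end{cases}
\]
One charge can be large, but their sum is bounded. Let $A=W\cap R(Q)$ and $j=|Q|$. Consistency gives $c(Q\cup A)=Q$, so $\rk(Q+A)=j$ and $Z_j(Q+A)\le4^k\alpha\det(Q)$. By Lemma~\ref{lem:rules}(a) and (b),
\begin{equation}\label{eq:budget}
\sum_{w\in W}y_w(Q)\le\Delta(A\mid Q)\le\ln\alpha+k\ln4 .
\end{equation}

Let $L=W\setminus U$ be the set of lost points. For $w\in L$, the set $I_w=\{i:w\in R(Q_i)\}$ contains the machine of $w$. Define
\[
\xi_w=2\ln\frac{m}{|I_w|}+\frac1{|I_w|}\sum_{i\in I_w}y_w(Q_i)\quad\text{for }w\in L,\qquad \xi_w=0\quad\text{for }w\in W\setminus L .
\]

\begin{lemma}\label{lem:det}
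For every partition, $\ln\loss(U)\le k\ln(4e)+\sum_{w\in W}\xi_w$.
\end{lemma}

\begin{lemma}\label{lem:exp}
For every $w\in W$, $\E\xi_w\le2/e+\E y_w(Q_1)$.
\end{lemma}

Together with \eqref{eq:budget}, these give $\E\ln\loss(U)\le\ln\alpha+k(\ln(16e)+2/e)\le\ln\alpha+5k$, as required.

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $\pi$ be a permutation of the machines. Put $\lambda_i=1/(2\pi(i)^2)$ and $X=(W\cap U)+\sum_i\lambda_iQ_i$. Then $X$ is supported in $U$ and $|X|\le2k$, so
\[
Z_k(X)\le\frac{(2k)^k}{k!}\maxdet_k(U)\le(2e)^k\maxdet_k(U).
\]
For $w\in L$, let $i(w)$ be the first member of $I_w$ under $\pi$. We have $X+(L\cap W_{<w})\ge\lambda_{i(w)}(Q_{i(w)}+W_{<w})$. By Lemma~\ref{lem:rules}(a), (b) and (d),
\[
\Delta(L\mid X)\le\sum_{w\in L}\Big(y_w(Q_{i(w)})+\ln2+2\ln\pi(i(w))\Big).
\]
This is finite, so $\det(W)\le Z_k(X+L)=e^{\Delta(L\mid X)}Z_k(X)$. Therefore $\ln\loss(U)\le k\ln(2e)+\Delta(L\mid X)$.

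Now average over a uniformly random $\pi$. The machine $i(w)$ is uniform in $I_w$, and $\E\pi(i(w))=\frac{m+1}{|I_w|+1}\le\frac m{|I_w|}$. Concavity of the logarithm finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $Q_i'=c(P_i\setminus\{w\})$, $I'=\{i:w\in R(Q_i')\}$ and $\rho=|I'|/m$. These do not depend on the machine of $w$. By consistency, $w$ is lost exactly when its machine is in $I'$, and then $Q_i=Q_i'$ for all $i$. Given the positions of the other points, this has probability $\rho$. Hence
\[
\E\xi_w=\E\Big[2\rho\ln(1/\rho)+\frac1m\sum_iy_w(Q_i')\Big]\le\frac2e+\E y_w(Q_1').
\]
Finally, $y_w(Q_1')=y_w(Q_1)$ always. If $Q_1'\ne Q_1$, then $w\in Q_1$ and $w\notin R(Q_1')$, so both charges are zero.
\end{proof}

\section{Lower Bounds}
\subsection{Proof of Theorem~\ref{thm:lower}}
Fix a small $\delta=\delta(\eps)>0$. The stream consists of $g=100k^2$ blocks of length $L=\lfloor e^{\delta^2k}/g\rfloor$, so $n=gL$. We compare two distributions.

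In the \emph{null} stream the points are independent and uniform in $\{\pm1\}^k$. For the \emph{planted} stream, take a Hadamard matrix of order $k$ and multiply its columns by uniformly random signs $\sigma\in\{\pm1\}^k$. Its rows $w_1,\dots,w_k$ replace the points at $k$ random distinct positions of a null stream. Each $w_i$ is a bijective function of $\sigma$, and the planted optimum is $k^k$. Both streams are exchangeable, so they are in uniformly random order given their points.

\begin{lemma}\label{lem:null}
With probability $1-o(1)$, the null stream has $\maxdet_k<k^ke^{-(1-\eps)k}$.
\end{lemma}

\begin{lemma}\label{lem:tv}
For an algorithm with $\beta$ bits of memory, the laws of the final memory on the two streams have total variation distance at most $1/200+k\sqrt{\beta/L}$.
\end{lemma}

An algorithm as in the theorem outputs at least $k^ke^{-(1-\eps)k}$ with probability at least $2/3$ on the planted stream. By Lemma~\ref{lem:null}, it does so with probability at most $1/3+o(1)$ on the null stream. Lemma~\ref{lem:tv} then forces $\beta\ge L/(16k^2)=2^{\Omega_\eps(k)}$, which proves the theorem.

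\begin{proof}[Proof of Lemma~\ref{lem:null}]
Let $q=\lceil\delta k\rceil$. Let $\Pi$ be an orthogonal projection of rank $j$, let $v$ be a uniform sign vector, and let $\zeta$ be a standard Gaussian vector. Even moments of sums with random signs are at most the corresponding Gaussian moments. Hence
\[
\E\|\Pi v\|^{2q}=\frac{\E\langle\Pi\zeta,v\rangle^{2q}}{(2q-1)!!}\le\E\|\Pi\zeta\|^{2q}=j(j+2)\cdots(j+2q-2)\le(j+2q)^q .
\]
A Gram determinant is the product of the squared distances of each vector from the span of the earlier ones. So $k$ independent sign vectors $S$ satisfy
\[
\E\det(S)^q\le\prod_{j=1}^k(j+2q)^q=\Lambda^q,\qquad\text{where }\Lambda=k!\binom{k+2q}{k}.
\]
By Markov's inequality and a union bound, $\maxdet_k>e^{2\delta k}\Lambda$ has probability at most $n^ke^{-2\delta kq}\le e^{-\delta^2k^2}$. Finally, $e^{2\delta k}\Lambda\le k^k\exp(-k+O(\delta\ln(1/\delta))k+o(k))$, which is small enough for a suitable $\delta$.
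\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Fix the random bits of the algorithm. With probability at least $1-\binom k2/g\ge1-1/200$, the planted points lie in distinct blocks. Condition on such an assignment of points to blocks. Their positions within the blocks remain independent and uniform.

Let $\mu_i$ be the joint law of $\sigma$ and the memory after $i$ blocks of the planted stream. Let $\nu_i$ be the joint law of the memory after $i$ null blocks and an independent uniform $\sigma$. Then $\mu_0=\nu_0$. Processing block $i$ of the planted stream is a Markov kernel $\mathcal K_i$ on such pairs, so
\[
d_{TV}(\mu_i,\nu_i)\le d_{TV}(\mu_{i-1},\nu_{i-1})+d_{TV}(\nu_{i-1}\mathcal K_i,\nu_i).
\]
The last term is zero if the block has no planted point.

Suppose it has one, at position $J$, and start from $\nu_{i-1}$. Then the points $v_1,\dots,v_L$ of the block are independent and uniform, and they are independent of $J$ and of the old memory. So the new memory $M$ has its null law. Since $\sigma$ is a fixed bijective function of $v_J$, and $v_J$ is independent of $J$, the mutual information satisfies
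\[
I(M;\sigma)\le I(M;v_J\mid J)=\frac1L\sum_{t=1}^LI(M;v_t)\le\frac{I(M;v_1,\dots,v_L)}{L}\le\frac\beta L .
\]
Pinsker's inequality bounds the last term by $\sqrt{\beta/L}$. Summing over the $k$ planted blocks proves the lemma.
\end{proof}

\subsection{Examples for Greedy}\label{sec:lbgreedy}
Let $b_0,b_1,\dots$ be orthogonal vectors with $\|b_i\|=2^{-i}$.

\paragraph{Theorem~\ref{thm:greedy} is tight.}
Let $(H_{ji})$ be a Hadamard matrix of order $k$. Take the points $w_j=\frac12\sum_{i=1}^kH_{ji}b_i$ and many copies of each of $b_1,\dots,b_k$. For any fixed $m$, every machine receives every $b_i$ with probability tending to one as the number of copies grows. After the picks $b_1,\dots,b_{i-1}$, each $w_j$ has squared distance at most $4^{-i}/3$ from their span, so Greedy picks $b_i$. The loss is at least $(k/4)^k$.

\paragraph{The partition must be random.}
Let $k=2r$. Following Kahan \cite{Kah66}, put $q_i=b_i-\frac12\sum_{l<i}b_l$ for $0\le i\le r$, and let $w=\frac12b_r$. After the picks $q_0,\dots,q_{i-1}$, the point $q_i$ has squared distance $4^{-i}$ and all others have at most $\frac7{12}4^{-i}$. So Greedy picks $q_0,\dots,q_r$ and discards $w$.

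The linear functional with $b_0\mapsto1$ and $b_i\mapsto\frac12(3/2)^{i-1}$ for $i\ge1$ vanishes on $G=\langle q_1,\dots,q_r\rangle$. Therefore
\[
\dist(w,G)=\kappa\cdot\dist(q_0,G),\qquad\kappa=\tfrac14(3/2)^{r-1}.
\]
Swapping $q_0$ for $w$ multiplies the volume by $\kappa$, contrary to \cite[Theorem 5]{GMS23}. Now give $r$ machines isometric copies of this configuration that share $G$ and have mutually orthogonal normals to $G$. The union of the outputs has exactly $k$ distinct vectors. Making all $r$ swaps shows that the loss is at least $\kappa^{2r}=2^{\Omega(k^2)}$. (If Greedy must return exactly $k$ points, add to each part sufficiently short vectors spanning its orthogonal complement.)

\section{Conclusion}
On a randomly ordered stream, $O_\eps(k)$ stored points preserve the maximum determinant within $e^{(1+\eps)k}$, and no smaller base is possible with subexponential memory. On a random partition, Greedy keeps its single-machine guarantee up to $2^{O(k)}$. We have not optimized the constants in Algorithm~\ref{alg:basic} or the dependence on $\eps$. We leave open whether $k\cdot\mathrm{poly}(1/\eps)$ points suffice, and whether the base $e$ can be reached in small memory when the final selection must also run in polynomial time.

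\end{document}
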